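\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{enumerate}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{corollary}[prop]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\ri}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\allowdisplaybreaks

\title{High-order cumulants and gamma-type tails of stationary membrane potentials in a class of excitatory Hawkes networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cumulants $\kappa_n$ of a membrane potential driven by a linear Hawkes process can be computed recursively at every order. We find their behavior as $n\to\infty$ in the stationary subcritical regime, for non-negative weights and for non-negative filters that are bounded, integrable and vanish at infinity. We obtain $\kappa_n\sim\alpha\,(n-1)!\,\theta_*^{-n}$, as for a gamma distribution, with a shape parameter $\alpha$ given by a dual supercritical network. The cases covered include a single neuron with any bounded non-increasing kernel or an alpha kernel, and irreducible networks with a common exponential kernel that are symmetric or close to critical. For a single neuron, $\alpha$ does not depend on the filter: it is the same for the potential, the firing intensity, and the spike count in a window of any length. In all these cases the tail probabilities (point probabilities for counts) are equivalent to $x^{\alpha-1}\re^{-\theta_*x}$ times a slowly varying function, and the Gram-Charlier series diverges at every point. For a single neuron whose kernel also has a finite mean, the slowly varying function can be replaced by a constant.
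\end{abstract}

\noindent{\bf Key words:}
Hawkes processes; filtered shot noise; high-order cumulants; exact tail asymptotics; nonlinear Volterra equations; Gram-Charlier expansions; membrane potentials.

\section{Introduction}
Linear Hawkes processes \cite{hawkes,ho} are a standard model for interacting spike trains, and filtering them gives a model for membrane potentials, see e.g. \cite{ocker}. Their cumulants can be written as sums over trees \cite{jhr} or generated by a recursion on Bell polynomials \cite{privault}. Privault and Thieullen \cite{pt} carried this recursion over to networks, evaluated it up to order four, and inserted the results in Gram-Charlier approximations of the density of the potential. The expressions become very large with the order. This raises the question of whether the $n$th cumulant has a simple form when $n$ is large, and of what this form says about the distribution of the potential.

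\medskip

The question is tied to the exponential moments of Hawkes processes. Sufficient conditions for their finiteness, with the resulting tail bounds, are given in \cite{rr,leblanc1,leblanc2}. They yield upper bounds of the form $\kappa_n\leq C^n n!$. Large and precise deviations are known for counts in a window whose length tends to infinity \cite{bt,gz}, and power tails are known for heavy-tailed marks \cite{klm,blwz}. These results do not give the exact tail of a fixed functional of an unmarked process.

\medskip

Two earlier results are closer to ours. For one neuron with an exponential kernel the intensity is a Markov process with an explicit stationary Laplace transform \cite{oakes,dz}, from which a gamma-type singularity can be read off. For superpositions of exponential kernels, Kanazawa and Sornette \cite{ks} used a formal field-theoretic calculation to show that, close to criticality, the density of the intensity follows a power law over an intermediate range. The exponent is $2\nu\tau-1$, where $\nu$ is the baseline rate and $\tau$ is the mean delay of the kernel. We know of no exact asymptotics for general kernels or general filters at a fixed distance from criticality.

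\medskip

Such asymptotics are obtained here for stationary excitatory networks, under any one of the conditions (A), (B), (C) of Section~\ref{s2}. Proposition~\ref{p2} states that
$$
\kappa_n\sim\alpha\,\frac{(n-1)!}{\theta_*^n},\qquad n\to\infty,
$$
where $\theta_*$ is the critical exponent of the moment generating function. The constant $\alpha$ is determined by a dual supercritical network: it is the arrival rate of clusters that survive forever, divided by their growth rate. For one neuron it does not depend on the filter, and it tends to $2\nu\tau$ at criticality when $\tau<\infty$. Proposition~\ref{p3} shows that $\alpha-1$ is the exponent of the polynomial factor in the far tail. Bounded non-increasing kernels with power-law decay are allowed, even with infinite mean.

\medskip

Section~\ref{s2} contains the model and the results on cumulants, and Section~\ref{s3} gives examples. Tails and Gram-Charlier expansions are treated in Section~\ref{s4}. The proofs are collected in the appendices, where the classical tools are credited as they are used.

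\section{High-order cumulants of stationary Hawkes processes}
\label{s2}
Let $(H_1,\ldots,H_m)$ be the stationary linear Hawkes process, built from Poisson clusters as in \cite{ho}, with intensities
$$
\lambda_i(t)=\nu_i+\sum_{j=1}^m w_{i,j}\int_{(-\infty,t)}h(t-s)\,dH_j(s),\qquad i=1,\ldots,m.
$$
We study the cumulants $\kappa_n$ of
$$
V=\sum_{i=1}^m\int_{(-\infty,0]}g_i(-s)\,dH_i(s).
$$
The following assumptions are in force throughout.
\begin{itemize}
\item The vector $\nu$ is non-negative and nonzero. The matrix $W=(w_{i,j})$ is non-negative and irreducible, with spectral radius $a\in(0,1)$.
\item The kernel $h$ is a probability density on $\R_+$ with bounded variation. Its Laplace transform is denoted by $\widehat h(z)=\int_0^\infty\re^{-zs}h(s)ds$.
\item The filter $g:\R_+\to\R_+^m$ is bounded, integrable, not a.e. zero, and tends to $0$ at infinity.
\end{itemize}
The choice $g_j(s)={\bf 1}_{\{j=i\}}\re^{-s/\tau_s}$ gives the stationary version of the potential $V_i(t)$ of \cite{pt}, and $\kappa_n$ is then the limit of its $n$th cumulant as $t\to\infty$. The choices $g_j=w_{i,j}h$ and $g_j={\bf 1}_{\{j=i\}}{\bf 1}_{[0,T]}$ give $\lambda_i(0)-\nu_i$ and the spike count of neuron $i$ in a window of length $T$.

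\medskip

Products, functions and inequalities of vectors are understood componentwise, and functions on $\R_+$ are extended by zero. Put $A=W^\top$ and $f(x)=\re^x-1$. Let $Z_i(s)$ be the contribution to $V$ of a spike of neuron $i$ at time $-s$ together with all its descendants, and let $u_i(s,\theta)=\log\E[\re^{\theta Z_i(s)}]$. For $\theta\geq0$ the cluster construction gives, as in Appendix~A of \cite{pt},
\begin{equation}
\label{volterra}
u=\theta g+A\,h*f(u),\qquad
K(\theta):=\log\E[\re^{\theta V}]=\int_0^\infty\nu\cdot f(u(s,\theta))\,ds,
\end{equation}
where infinite values are allowed. Cutting the clusters after finitely many generations shows that $u(\cdot,\theta)$ lies below every non-negative supersolution of the first equation. We define the critical exponent and the \emph{critical profile} by
$$
\theta_*=\sup\{\theta\geq0: K(\theta)<\infty\},\qquad u_*(s)=u(s,\theta_*).
$$
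The high-order cumulants turn out to depend on the behavior of $u_*(s)$ as $s\to\infty$, which we control under each of the following conditions. Here $\Delta$ stands for some diagonal matrix with positive diagonal entries.
\begin{enumerate}[(A)]
\item $W\Delta$ is symmetric and positive semidefinite, and for some $c>0$,
\begin{equation}
\label{freq}
\Re\big(\ri\omega\widehat h(\ri\omega)\big)\geq c\,\big|\omega\widehat h(\ri\omega)\big|^2,\qquad\omega\in\R.
\end{equation}
\item $W\Delta$ is symmetric, and $h(s)=b\re^{-bs}$.
\item $h(s)=b\re^{-bs}$ and $a>a_0$, where $a_0<1$ is a threshold depending only on $W/a$, chosen in Appendix~\ref{aA}.
\end{enumerate}
The matrix condition in (A) holds when $W$ has rank one, in particular when $m=1$. Condition \eqref{freq} holds for all bounded non-increasing kernels and for alpha kernels, see Section~\ref{s3}.

\begin{prop}
\label{p1}
\begin{enumerate}[a)]
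\item We have $0<\theta_*<\infty$. The profile $u_*$ is bounded and does not tend to $0$.
\item The equation
\begin{equation}
\label{fixed}
\bar u=A(\re^{\bar u}-1)
\end{equation}
has finitely many solutions in $\R_+^m$, and its nonzero solutions there are positive. There is at most one positive solution if $W$ has rank one or if {\rm(C)} holds.
\item Under {\rm(A)}, {\rm(B)} or {\rm(C)}, $u_*(s)$ converges as $s\to\infty$.
\end{enumerate}
\end{prop}
\noindent{\em Proof.} See Appendix~\ref{aA}.

\medskip

Whenever $u_*$ converges, its limit $\bar u$ solves \eqref{fixed} by dominated convergence, and it is positive by $a)$ and $b)$. We then define the \emph{dual matrix}
$$
A_*=A\operatorname{diag}(\re^{\bar u}).
$$
Since $A_*\bar u=A(\bar u\re^{\bar u})>Af(\bar u)=\bar u$, its spectral radius $a_*$ exceeds one. The Malthusian parameter of the dual network is the unique $\rho>0$ such that $a_*\widehat h(\rho)=1$.

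\begin{prop}
\label{p2}
Assume {\rm(A)}, {\rm(B)} or {\rm(C)}, or more generally that $u_*$ has a limit $\bar u$. Then
\begin{equation}
\label{main}
\kappa_n\sim\alpha\,\frac{(n-1)!}{\theta_*^n}\quad\text{as }n\to\infty,
\qquad\text{where}\quad
\alpha=\frac1\rho\sum_{i=1}^m\nu_i\big(\re^{\bar u_i}-1\big).
\end{equation}
\end{prop}
\noindent{\em Proof.} See Appendix~\ref{aC}.

\medskip

The filter enters $\alpha$ only by selecting a solution of \eqref{fixed}. Together with Proposition~\ref{p1}-$b)$, this gives the next statement.

\begin{corollary}
\label{c1}
Under {\rm(A)}, {\rm(B)} or {\rm(C)}, the constant $\alpha$ takes finitely many values as $g$ ranges over all filters. It takes a single value under {\rm(C)}, and under {\rm(A)} when $W$ has rank one. In particular, if $m=1$ and \eqref{freq} holds, then for every filter
\begin{equation}
\label{one}
\alpha=\nu\,\frac{a_*-a}{a\rho},\qquad\text{where}\quad
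a_*\re^{-a_*}=a\re^{-a},\quad a_*>1,\quad a_*\widehat h(\rho)=1.
\end{equation}
\end{corollary}
For \eqref{one}, note that $a_*=a\re^{\bar u}$, so that \eqref{fixed} reads $\bar u=a_*-a$. The relation between $a$ and $a_*$ is the classical duality between subcritical and supercritical Poisson Galton-Watson trees.

\subsubsection*{Interpretation}
The following informal picture guides the proof. Weight the law of the process by $\re^{\theta V}$ with $\theta$ close to $\theta_*$. Over a long stretch of the past, clusters then start at rates $\nu_i\re^{\bar u_i}$, reproduce with mean matrix $A_*$, and survive with probabilities $1-\re^{-\bar u_i}$. Surviving clusters therefore arrive at rate $\rho\alpha$. A survivor of age $s$ contributes an amount $x$ of order $\re^{\rho s}$, so that $ds=dx/(\rho x)$. Removing the weight leaves the measure $\alpha\re^{-\theta_*x}dx/x$, which is the L\'evy measure of a gamma distribution. The filter changes the constant in front of $\re^{\rho s}$, to which $dx/x$ is insensitive.

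\section{Examples}
\label{s3}
\subsubsection*{Kernels for a single neuron}
If $h$ is bounded and non-increasing, then $h(s)=\mu((s,\infty))$ a.e. for a finite measure $\mu$ on $(0,\infty)$, and $\ri\omega\widehat h(\ri\omega)=\int(1-\re^{-\ri\omega r})\mu(dr)$. By the Cauchy-Schwarz inequality,
$$
|\omega\widehat h(\ri\omega)|^2\leq 2h(0+)\int(1-\cos\omega r)\,\mu(dr)
=2h(0+)\Re\big(\ri\omega\widehat h(\ri\omega)\big).
$$
Thus \eqref{one} applies to exponential, rectangular and bounded power-law kernels, and to their finite mixtures. If $h$ is the convolution of two exponential densities with rates $b_1$ and $b_2$, then \eqref{freq} is an equality with $c=1/b_1+1/b_2$. This covers alpha kernels and differences of two exponentials with $h(0)=0$.

\medskip

Suppose that $\tau=\int_0^\infty sh(s)ds$ is finite and let $a\uparrow1$ in \eqref{one}. Then $a_*-1\sim1-a$ and $\rho\sim(1-a)/\tau$. Hence $\alpha\to2\nu\tau$, in agreement with \cite{ks}.

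\subsubsection*{Exponential kernels}
For $m=1$ and $h(s)=b\re^{-bs}$ we have $\rho=b(a_*-1)$, so that
$$
\alpha=\frac{\nu}{b}\,\frac{a_*-a}{a(a_*-1)}.
$$
An isolated excitatory neuron with the parameters of \cite{pt} has $\nu=250$Hz, $b=50$Hz and $a=0.2$. This gives $a_*\approx2.860$ and $\alpha\approx35.75$, whatever the value of $\tau_s$.

\medskip

When $\tau_s=1/b$ the formula can be checked directly. In that case \eqref{volterra} becomes $\partial_su=b(af(u)-u)$ with $u(0,\theta)=\theta$, and one recovers the known transform
$$
K(\theta)=\frac{\nu}{b}\int_0^\theta\frac{f(x)}{x-af(x)}\,dx,
$$
cf. \cite{oakes,dz}. Here $\theta_*=\bar u$ and $K'(\theta)\sim\alpha/(\theta_*-\theta)$, as \eqref{main} requires.

\medskip

With an exponential kernel, condition (B) holds for every irreducible pair of neurons. It also holds for the three excitatory neurons of the example in \cite{pt} once the inhibitory neuron is removed, because the remaining weight matrix is symmetric.

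\subsubsection*{Dependence on the recorded neurons}
In a network, $\alpha$ can depend on $g$. Take $m=2$, $h(s)=b\re^{-bs}$, $\nu_1=\nu_2$, $w_{1,1}=w_{2,2}=w\in(0,1)$, and $w_{1,2}=w_{2,1}=\varepsilon>0$. Let $x>0$ solve $x=wf(x)$, and let $\alpha_0$ be the value \eqref{one} for one of these neurons in isolation. The solutions of \eqref{fixed} stay bounded as $\varepsilon\to0$, see Appendix~\ref{aA}. By the implicit function theorem, for small $\varepsilon$ there are exactly three positive solutions. They are close to $(x,0)$, $(0,x)$ and $(x,x)$, and the last one is symmetric.

\medskip

For $g(s)=(1,1)\re^{-bs}$ the profile is symmetric, so $\alpha\to2\alpha_0$ as $\varepsilon\to0$. For $g(s)=(1,0)\re^{-bs}$ the difference $d=u_{*,1}-u_{*,2}$ satisfies
$$
d'=b\big((w-\varepsilon)(\re^{u_{*,1}}-\re^{u_{*,2}})-d\big),\qquad d(0)=\theta_*>0.
$$
It stays positive, and it increases near the symmetric solution because $w\re^x>1$. The limit $\bar u$ is therefore the solution close to $(x,0)$, and $\alpha\to\alpha_0$.

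\section{Tail probabilities and Gram-Charlier expansions}
\label{s4}
Let $M(\theta)=\E[\re^{\theta V}]$ and define $\ell$ by
$$
M(\theta_*-1/x)=x^\alpha\ell(x),\qquad x>0.
$$
We call $g$ \emph{lattice} if, for some $d>0$, all $g_i(s)$ belong to $d\mathbb Z$ for a.e. $s$. The largest such $d$ is its span.

\begin{prop}
\label{p3}
Under the assumptions of Proposition~\ref{p2}, the function $\ell$ is slowly varying at infinity, and the following statements hold.
\begin{enumerate}[a)]
\item If $g$ is not lattice, then
$$
\PP(V>x)\sim\frac{\ell(x)}{\theta_*\Gamma(\alpha)}\,x^{\alpha-1}\re^{-\theta_*x},\qquad x\to\infty.
$$
\item If $g$ is lattice with span one, as for spike counts, then
$$
\PP(V=n)\sim\frac{\ell(n)}{\Gamma(\alpha)}\,n^{\alpha-1}\re^{-\theta_*n},\qquad n\to\infty.
$$
\item The function $\ell$ has a limit in $(0,\infty)$ if $\int_0^\infty sh(s)ds<\infty$ and
\begin{equation}
\label{hyp}
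\det\big(I-\widehat h(\ri\omega)A_*\big)\neq0,\qquad\omega\in\R.
\end{equation}
Under {\rm(A)} or {\rm(B)}, condition \eqref{hyp} reduces to $\det(I-A_*)\neq0$. It always holds under {\rm(C)}, and under {\rm(A)} when $W$ has rank one.
\end{enumerate}
\end{prop}
\noindent{\em Proof.} See Appendix~\ref{aC}.

\medskip

The Gram-Charlier series of the standardized potential is the normal density multiplied by $1+\sum_{n\geq3}c_n\mathrm{He}_n(x)$, where $\mathrm{He}_n$ are the Hermite polynomials and
\begin{equation}
\label{gc}
1+\sum_{n\geq3}c_n\kappa_2^{n/2}\theta^n=M(\theta)\,\re^{-\kappa_1\theta-\kappa_2\theta^2/2}.
\end{equation}
An exponential tail violates the classical sufficient condition for its convergence, see \S~17.6 of \cite{cramer}. The next result gives the exact size of the coefficients.

\begin{corollary}
\label{c2}
Under the assumptions of Proposition~\ref{p2},
$$
c_n\sim\frac{\re^{-\kappa_1\theta_*-\kappa_2\theta_*^2/2}}{\theta_*^\alpha\,\Gamma(\alpha)}\,
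\frac{n^{\alpha-1}\ell(n)}{(\theta_*\sqrt{\kappa_2})^n},\qquad n\to\infty.
$$
For every $x\in\R$ the terms $c_n\mathrm{He}_n(x)$ are unbounded, so the series diverges.
\end{corollary}
\noindent{\em Proof.} See Appendix~\ref{aC}.

\medskip

This is compatible with the good fit of low-order truncations reported in \cite{pt}. It shows that, in our setting, the fit cannot be improved indefinitely by adding cumulants.

\section*{Conclusion}
Under (A), (B) or (C), the high-order cumulants of a stationary Hawkes potential are asymptotically those of a gamma distribution, and so is its far tail up to a slowly varying factor. The shape parameter is computed from the fixed point equation \eqref{fixed} and one Malthusian equation. The three conditions enter the asymptotic formulas only through the convergence of the critical profile. We have not proved this convergence for general delayed kernels or for general non-symmetric networks far from criticality, and we do not claim that it always holds. Negative weights and finite time horizons are not treated.

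\appendix

\section{Convergence of the critical profile}
\label{aA}
Let $\pi>0$ satisfy $\pi^\top A=a\pi^\top$ and $\sum_i\pi_i=1$. We use the norm $|x|=\sum_i\pi_i|x_i|$ on $\mathbb C^m$, so that $|Ax|\leq a|x|$ with equality for $x\geq0$. The $L^p$ norm of $|\varphi|$ is written $\|\varphi\|_p$. We set $\bar h(s)=\int_s^\infty h(r)dr$ for $s\geq0$, and we fix $q>1$ with $aq<1$. Constants $C$ may change from line to line.

\begin{lemma}
\label{contr}
Let $\varphi$ be locally bounded on $\R_+$, with $|\varphi|\leq|\psi|+a\,h*(k|\varphi|)$, where $0\leq k\leq C_0$ and $k\leq q$ on $(T,\infty)$. Then, for $1\leq p\leq\infty$,
\begin{align}
\|\varphi\|_p&\leq C\big(\|\psi\|_p+\|\varphi{\bf 1}_{[0,T]}\|_p\big),\label{y1}\\
\int_T^\infty|\varphi(s)|ds&\leq C\int_T^\infty|\psi(s)|ds+C\int_0^T\bar h(T-s)|\varphi(s)|ds,\label{y2}
\end{align}
where $C$ depends only on $a$, $q$ and $C_0$.
\end{lemma}
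\begin{proof}
We have $|\varphi|\leq|\psi|+aC_0\,h*(|\varphi|{\bf 1}_{[0,T]})+aq\,h*(|\varphi|{\bf 1}_{(T,\infty)})$. Take the $L^p$ norm on $[0,T']$, respectively the integral over $[T,T']$. By Young's inequality the last term can be absorbed on the left. Then let $T'\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p1}-$a)$]
Let $\theta\geq0$ with $K(\theta)<\infty$. One component of $f(u)$ is integrable. Since $f(u)\geq u\geq A\,h*f(u)$, irreducibility shows that all of them are. For $s\geq0$ put $\langle\varphi\rangle=\int_s^\infty\re^{s-r}|\varphi(r)|dr$. By \eqref{volterra} and Jensen's inequality,
$$
\infty>\langle u\rangle\geq\theta\langle g\rangle+a\widehat h(1)\langle f(u)\rangle
\geq a\widehat h(1)f(\langle u\rangle).
$$
Hence $\langle u\rangle$, $\theta\langle g\rangle$ and $\langle f(u)\rangle$ are bounded independently of $s$ and $\theta$. Taking $s=0$ gives $\theta_*<\infty$. We also get $\int_s^{s+1}|f(u)|\leq C$. As $h$ is integrable with bounded variation, $\sum_k\sup_{[k,k+1]}h<\infty$, so $u$ is bounded independently of $\theta$. By monotone convergence $u_*$ is bounded.

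Now let $\theta_0\geq0$ be such that $u_0=u(\cdot,\theta_0)$ is bounded. Let $\psi\geq0$ be the locally bounded solution of the linear equation $\psi=g+\sqrt q\,A\,h*(\re^{u_0}\psi)$. Wherever $\re^{\varepsilon\psi}\leq\sqrt q$ we have $f(u_0+\varepsilon\psi)\leq f(u_0)+\varepsilon\sqrt q\,\re^{u_0}\psi$. Thus, on any interval starting at $0$ on which $\psi$ is bounded, $u_0+\varepsilon\psi$ is a supersolution at $\theta_0+\varepsilon$ for small $\varepsilon>0$, and
\begin{equation}
\label{super}
u(\cdot,\theta_0+\varepsilon)\leq u_0+\varepsilon\psi.
\end{equation}
If $u_0\to0$, then \eqref{y1} shows that $u_0$ and $\psi$ belong to $L^1\cap L^\infty$, and so $K(\theta_0+\varepsilon)<\infty$. With $\theta_0=0$ this proves $\theta_*>0$. With $\theta_0=\theta_*$ it shows that $u_*$ cannot tend to $0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p1}-$b)$]
Let $x_a$ be the positive root of $af(x)=x$. By Jensen's inequality a non-negative solution satisfies $af(|\bar u|)\leq|\bar u|$, that is, $|\bar u|\leq x_a$. For finiteness it is thus enough to show that all complex solutions are isolated. Otherwise the analytic set of solutions contains a non-constant holomorphic curve $t\mapsto\bar u(t)$.

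We use Ax's theorem \cite{ax}: if $d\geq1$ holomorphic germs $x_1,\ldots,x_d$ of one variable are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(x_1,\ldots,x_d,\re^{x_1},\ldots,\re^{x_d})$ has transcendence degree at least $d+1$ over $\mathbb C$. Choose a maximal such family among the coordinates of the curve. Every $\re^{\bar u_i}$ is algebraic over $\mathbb C(\re^{x_1},\ldots,\re^{x_d})$, and by \eqref{fixed} so is every $\bar u_i$. The transcendence degree is then at most $d$, a contradiction.

Nonzero solutions in $\R_+^m$ are positive by irreducibility. Two positive solutions cannot satisfy $\bar u<\bar u'$. Indeed, with $t=\max_i\bar u_i/\bar u_i'<1$, strict convexity would give $\bar u\leq Af(t\bar u')<t\bar u'$, contrary to the definition of $t$. If $W$ has rank one, all solutions are proportional, so at most one is positive. Case (C) is settled in the next proof.
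\end{proof}

\begin{proof}[Proof of Proposition~\ref{p1}-$c)$]
Put $F=f(u_*)$ and $z=u_*-\theta_*g=A\,h*F$. The derivative $h'$ of $h$ on $\R$ is a finite measure carried by $\R_+$. Hence $z$ is bounded and Lipschitz, with $z'=A\,h'*F$. Also $|F-f(z)|\leq C|g|$. It suffices to prove that $z$ converges.

\smallskip
\emph{Case} (A). We use the frequency method for Volterra equations, see \cite{staffans,gls}. The function $f(z)\cdot\Delta z'$ is the derivative of the bounded function $\sum_i\Delta_{i,i}(\re^{z_i}-z_i)$, and $(F-f(z))\cdot\Delta z'$ is integrable. Therefore $\int_0^TF\cdot\Delta z'\leq C$ for all $T$. Let $\mathcal F_T$ be the Fourier transform of $F{\bf 1}_{[0,T]}$. Since $\Delta A$ is symmetric and positive semidefinite, $|Ax|^2\leq C\,\overline x\cdot\Delta Ax$ on $\mathbb C^m$. Plancherel's identity and \eqref{freq} give
\begin{align*}
\int_0^T|z'|^2
&\leq C\int_\R|\omega\widehat h(\ri\omega)|^2\ \overline{\mathcal F_T}\cdot\Delta A\mathcal F_T\,d\omega\\
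&\leq C\int_\R\Re\big(\ri\omega\widehat h(\ri\omega)\big)\ \overline{\mathcal F_T}\cdot\Delta A\mathcal F_T\,d\omega
=C\int_0^TF\cdot\Delta z'.
\end{align*}
Thus $z'\in L^2$.

\smallskip
\emph{Case} (B). Here $z'=b(AF-z)$. The Hopfield energy \cite{hopfield}
$$
\mathcal E(z)=\frac12f(z)\cdot\Delta Af(z)-\sum_i\Delta_{i,i}\int_0^{z_i}x\re^xdx
$$
is bounded along $z$, and its time derivative is $b^{-1}\sum_i\Delta_{i,i}\re^{z_i}(z_i')^2+O(|g|)$. Again $z'\in L^2$.

In both cases $z(s+r)-z(s)\to0$ as $s\to\infty$ for every $r$, so $z(s)-Af(z(s))\to0$. The limit points of $z(s)$ form a connected set of non-negative solutions of \eqref{fixed}. Since there are finitely many such solutions, $z$ converges.

\smallskip
\emph{Case} (C). Write $A=aA_0$. Every locally uniform limit of translates $z(s_k+\cdot)$, $s_k\to\infty$, is a bounded non-negative solution on $\R$ of
\begin{equation}
\label{ode}
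x'=b(Af(x)-x).
\end{equation}
Such a solution satisfies $|x|'\geq b(af(|x|)-|x|)$, so boundedness forces $|x|\leq x_a$. Note that $x_a\to0$ as $a\to1$. Let $\xi$ be the derivative of such a solution, or the difference of two of them. Then $\xi$ is bounded and $\xi'=b(A_0-I+R(s))\xi$, where the norm of $R(s)$ is at most some $\varepsilon(a)$ that tends to $0$ as $a\to1$.

Write $\xi=\xi_0p_0+\xi_1$, where $p_0>0$ is a Perron vector of $A_0$ and $\xi_1$ lies in the complementary invariant subspace. On that subspace the eigenvalues of $A_0-I$ have negative real parts. We give it a Euclidean norm for which $A_0-I$ is strictly dissipative. Fix $\eta>0$ so small that $\|\xi_1\|<\eta|\xi_0|$ implies $\xi>0$ or $\xi<0$. For $a$ close to $1$, in the region $\{\xi\neq0,\ \|\xi_1\|\geq\eta|\xi_0|\}$ we have
$$
\|\xi_1\|'\leq-bc\|\xi_1\|,\qquad\eta|\xi_0'|\leq\tfrac12bc\|\xi_1\|,
$$
for some $c>0$. This region is therefore invariant backward in time, and $\|\xi_1\|$ grows exponentially in it as $s\to-\infty$. A bounded $\xi$ never visits it. Hence $\xi\equiv0$, or $\xi>0$ on $\R$, or $\xi<0$ on $\R$.

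We choose $a_0$ so that this holds for $a>a_0$. We also choose it so that, for $x\geq0$ with $|x|\leq x_a$, all eigenvalues of $A\operatorname{diag}(\re^x)$ other than the Perron root have real part less than one.

Distinct equilibria are now strictly ordered, so at most one is positive, which completes $b)$. A non-constant bounded non-negative solution of \eqref{ode} on $\R$ is strictly monotone and joins two distinct equilibria, one of which must be $0$. But $0$ is not a limit point of $z(s)$. Indeed, for large $s$ and small $z$ we have $|z|'\leq-b(1-aq)|z|+C|g|$, which would then force $z\to0$, contrary to $a)$. Every limit of translates of $z$ is therefore the positive equilibrium.
\end{proof}

\section{Estimates near the critical exponent}
\label{aB}
From now on we only assume that $u_*\to\bar u$. Put $y=\re^u$, $y_*=\re^{u_*}$ and $\bar y=\re^{\bar u}$. The variable $Z_i(s)-g_i(s)$ is compound Poisson with L\'evy measure
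$\Pi_{i,s}=\sum_jA_{i,j}\int_0^sh(s-r)\PP(Z_j(r)\in\cdot)\,dr$. The formula
\begin{equation}
\label{levy}
u_i(s,\theta)=\theta g_i(s)+\int_0^\infty(\re^{\theta x}-1)\,\Pi_{i,s}(dx)
\end{equation}
extends $u$, together with its Volterra equation, to the half-plane $\Re\theta\leq\theta_*$.

By \eqref{super}, on each bounded time interval $u$ remains bounded for some $\theta>\theta_*$. The functions $v_k(s)=\partial_\theta^ku(s,\theta_*)$ are thus locally bounded. They are the cumulants of $Z_i(s)$ under the \emph{tilted law} with density $\re^{\theta_*Z_i(s)}/y_{*,i}(s)$, whose expectation we write $\widetilde\E$. By \eqref{levy}, $|\partial_\theta^ku_i(s,\theta)|\leq v_{k,i}(s)$ for $k\geq1$ and $\Re\theta\leq\theta_*$. Differentiating \eqref{volterra} gives a tilted form of the recursion in \cite{privault,pt}:
\begin{equation}
\label{bell}
v_1=g+A\,h*(y_*v_1),\qquad v_k=A\,h*\big(y_*B_k(v_1,\ldots,v_k)\big),\quad k\geq2,
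\end{equation}
where $B_k$ is the complete Bell polynomial.

For $\Re\zeta\geq0$ let $D(s,\zeta)=u_*(s)-u(s,\theta_*-\zeta)$. Then $\Re D\geq0$ and
\begin{equation}
\label{km}
D=\zeta g+A\,h*\big(y_*(1-\re^{-D})\big).
\end{equation}
This equation is of Kermack-McKendrick type, cf. \cite{diekmann}, and the next lemma is a version of the hair-trigger effect \cite{aw}. We call $\zeta$ \emph{resonant} if $\re^{\zeta g_i}=1$ a.e. for all $i$. The only resonant point is $0$ if $g$ is not lattice, and the resonant points form $2\pi\ri\mathbb Z$ if $g$ has span one.

\begin{lemma}
\label{hair}
Let $\eta>0$.
\begin{enumerate}[a)]
\item There are $s_0,R>0$ such that for each $c>0$ there is $L$ with the following property. If $\Re\zeta\geq0$, $T\geq s_0$ and $\Re D(\cdot,\zeta)\geq c$ on $[T,T+R]$, then $\Re u(\cdot,\theta_*-\zeta)\leq\eta$ on $[T+L,\infty)$.
\item If $\Re\zeta_0\geq0$ and $\zeta_0$ is not resonant, there is $T$ such that $\Re u(\cdot,\theta_*-\zeta)\leq\eta$ on $[T,\infty)$ for all $\zeta$ close to $\zeta_0$ with $\Re\zeta\geq0$.
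\end{enumerate}
\end{lemma}
\begin{proof}
$a)$ Choose $t_0\in(0,1)$ with $(1-t_0)\bar u\leq\eta/2$. We have $A_*(1-\re^{-\bar u})=\bar u$, and $(1-\re^{-t\bar u})/t$ is strictly decreasing in $t$. Hence there are $\sigma\in(0,1)$ and $\varepsilon>0$ such that
$$
\sigma^2A_*(1-\re^{-t\bar u})\geq(1+\varepsilon)t\bar u,\qquad0<t\leq t_0.
$$
Choose $R$ with $\int_0^Rh\geq\sigma$, and $s_0$ such that $y_*\geq\sigma\bar y$ and $u_*\leq\bar u+\eta/2$ on $[s_0,\infty)$.

By \eqref{km}, $E=\Re D$ satisfies $E\geq A\,h*(y_*(1-\re^{-E}))$. Suppose that $E\geq t\bar u$ on $[T,T+R]$ with $T\geq s_0$ and $0<t\leq t_0$, and let $\varphi=(t\bar u-E)^+$. Since $1-\re^{-E}\geq1-\re^{-t\bar u}-\varphi$, we get
$$
E(s)\geq(1+\varepsilon)t\bar u-A_*\int_0^Rh(r)\varphi(s-r)dr,\qquad s\geq T+R.
$$
Thus $|\varphi(s)|\leq C\int_T^s|\varphi|$ for $s\geq T$, and $\varphi=0$ on $[T,\infty)$ by Gronwall's lemma. The same inequality now gives $E\geq(1+\varepsilon)t\bar u$ on $[T+R,\infty)$. After a number of repetitions depending only on $c$ and $\eta$, we reach $E\geq t_0\bar u$. Then $\Re u=u_*-E\leq\eta$.

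$b)$ Take $\zeta=\zeta_0$ and let $E_0=A\,h*(y_*\Re(1-\re^{-D}))$. This function is continuous and non-negative, with $\Re D\geq E_0\geq A\,h*(1-\re^{-E_0})$. If it vanished identically, we would have $\re^{-D}=1$ a.e., hence $D=\zeta_0g$ by \eqref{km}, and $\zeta_0$ would be resonant. So some component $E_{0,j}$ is positive on an open interval $J$.

If $A_{i,j}>0$ and $x$ lies in the support of $h(r)dr$, then $E_{0,i}>0$ on $J+x$. That support contains two positive points $x,x'$ with irrational ratio. Following a closed walk of length $l$ through $j$, we find that $E_{0,j}>0$ on $J+lx\mathbb N+lx'\mathbb N$, which contains a half-line. By irreducibility all components of $E_0$ are positive on a half-line. Hence $\Re D(\cdot,\zeta_0)\geq2c>0$ on some $[T,T+R]$ with $T\geq s_0$. As $|D_i(s,\zeta)-D_i(s,\zeta_0)|\leq v_{1,i}(s)|\zeta-\zeta_0|$, part $a)$ applies near $\zeta_0$.
\end{proof}

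The next lemma is a time-inhomogeneous counterpart, in distribution, of the growth theorem for supercritical general branching processes \cite{nerman}. Let $N(s)=|v_1(s)|$. Let $p_*>0$ and $\pi_*>0$ be right and left Perron vectors of $A_*$, with $|p_*|=1$.

\begin{lemma}
\label{growth}
\begin{enumerate}[a)]
\item As $s\to\infty$, $N(s)\to\infty$ and $v_1(s+r)/N(s)\to\re^{\rho r}p_*$ locally uniformly in $r\in\R$. Moreover, for large $s$,
\begin{equation}
\label{back}
N(r)\leq C\re^{-\rho(s-r)/2}N(s),\qquad0\leq r\leq s.
\end{equation}
\item For every $k\geq1$, $v_k(s)/N(s)^k$ converges to a positive vector. Under the tilted law, $Z_i(s)/N(s)$ converges in distribution to a random variable $X_i\geq0$.
\end{enumerate}
\end{lemma}
\begin{proof}
$a)$ For every $\delta>0$ we have $\delta v_1\geq D(\cdot,\delta)$, and $\liminf_{s\to\infty}D(s,\delta)\geq\bar u$ by Lemma~\ref{hair}-$b)$. Hence $N\to\infty$. Call $s$ \emph{good} if $2N(s)\geq\sup_{[0,s]}N$. There are arbitrarily large good times.

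Along good times $s_k\to\infty$, the functions $\varphi_k=v_1(s_k+\cdot)/N(s_k)$ have norm at most $2$ on $(-\infty,0]$. By \eqref{bell} and Gronwall's lemma they are uniformly bounded on each half-line $(-\infty,r]$. Up to the uniformly small term $g(s_k+\cdot)/N(s_k)$ they are convolutions with $h$, and these are equicontinuous. A subsequence thus converges locally uniformly to a continuous $\varphi\geq0$ with
$$
\varphi=A_*\,h*\varphi\ \text{ on }\R,\qquad|\varphi(0)|=1.
$$

Deny's theorem \cite{deny} states that if the support of a positive measure $\mu$ generates $\R$, every continuous non-negative solution of $\phi=\mu*\phi$ is a mixture of the exponentials $\re^{zr}$, $z\in\R$, for which $\int\re^{-zr}\mu(dr)=1$. Applied to $\mu(dr)=a_*h(r)dr$, it shows that $\pi_*\cdot\varphi$ is a multiple of $\re^{\rho r}$. So $\psi(r)=\re^{-\rho r}\varphi(r)$ is bounded. It satisfies $\psi=(A_*/a_*)^n\,h_\rho^{*n}*\psi$ for all $n$, where $h_\rho(r)=a_*\re^{-\rho r}h(r)$ is a probability density. The powers of $A_*/a_*$ are bounded. Also, as for any probability density, $\|h_\rho^{*n}(\cdot+r)-h_\rho^{*n}\|_1\to0$ for each $r$, see \cite{lindvall}. Therefore $\psi$ is a constant eigenvector, that is, $\psi=p_*$.

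This proves the limit along good times. It follows that $s+1$ is good whenever $s$ is good and large. Every large time is then within distance one of a good time, so the limit holds without restriction. The bound \eqref{back} follows by iterating $N(r+1)\geq\re^{\rho/2}N(r)$ for large $r$.

$b)$ Write $B_k=x_k+P_k(x_1,\ldots,x_{k-1})$, where $P_k$ has non-negative coefficients. We show by induction that $x_k(s):=v_k(s)/N(s)^k$ has a limit $\chi_k$, starting from $\chi_1=p_*$. For a fixed large $s_1$, relation \eqref{bell} gives
$$
x_k(s)=o(1)+\int_0^{s-s_1}h(r)\Big(\frac{N(s-r)}{N(s)}\Big)^k
A\operatorname{diag}(y_*(s-r))\,B_k(x_1,\ldots,x_k)(s-r)\,dr.
$$
By $a)$ the matrix kernel converges in $L^1(dr)$ to $h(r)\re^{-k\rho r}A_*$. In the norm weighted by $\pi_*$, this limit has total mass $a_*\widehat h(k\rho)$, which is less than one for $k\geq2$. Taking suprema shows that $x_k$ is bounded. Define
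$$
\chi_k=\big(I-\widehat h(k\rho)A_*\big)^{-1}\widehat h(k\rho)A_*\,P_k(\chi_1,\ldots,\chi_{k-1})>0.
$$
The upper limit of the distance from $x_k(s)$ to $\chi_k$ is at most $a_*\widehat h(k\rho)$ times itself, so it is zero.

The matrices in front of $P_k$ are bounded uniformly in $k\geq2$. Hence each component of $\sum_k\chi_kx^k/k!$ is majorized coefficientwise by the solution of $\Phi=Cx+C(\re^\Phi-1-\Phi)$, $\Phi(0)=0$, which is analytic near $0$. The limiting moments thus determine a distribution, and the method of moments applies.
\end{proof}

For small $\delta>0$ let $S(\delta)=\inf\{s:N(s)\geq1/\delta\}$. By Lemma~\ref{growth}, $S(\delta)\to\infty$ and $\delta N(S(\delta))\to1$ as $\delta\to0$. Under the tilted law we therefore have, for each $r\in\R$,
\begin{equation}
\label{law}
\delta Z_i(S(\delta)+r)\longrightarrow\re^{\rho r}X_i\quad\text{in distribution}.
\end{equation}

\begin{lemma}
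\label{key}
\begin{enumerate}[a)]
\item For each $\eta>0$ there is $L$ such that, for all small $\zeta\neq0$ with $\Re\zeta\geq0$, we have $\Re u(s,\theta_*-\zeta)\leq\eta$ for $s\geq S(|\zeta|)+L$.
\item Let $\mathcal K$ be a compact subset of $\{\Re\zeta\geq0\}$ without nonzero resonant points. Then, for $\zeta\in\mathcal K$ with $\Re\zeta>0$,
$$
|K'(\theta_*-\zeta)|\leq C|\zeta|^{-1},\qquad|K''(\theta_*-\zeta)|\leq C|\zeta|^{-2}.
$$
\item We have $\delta K'(\theta_*-\delta)\to\alpha$ as $\delta\downarrow0$.
\end{enumerate}
\end{lemma}
\begin{proof}
$a)$ We apply in \eqref{levy} the bound $|\re^{-x}-1+x-x^2/2|\leq|x|^3/6$, valid for $\Re x\geq0$. Since $\Re(\zeta^2)=2(\Re\zeta)^2-|\zeta|^2$, this gives
$$
\Re D\geq(\Re\zeta)\,(v_1-v_2\Re\zeta)+\tfrac12v_2|\zeta|^2-\tfrac16v_3|\zeta|^3.
$$
By Lemma~\ref{growth}-$b)$ there are $c_0,c_1>0$ such that $\Re D(s,\zeta)\geq c_1(|\zeta|N(s))^2$ whenever $s$ is large and $|\zeta|N(s)\leq c_0$. Fix $L_0$ with $\re^{-\rho L_0}<c_0$, take $R$ from Lemma~\ref{hair}-$a)$, and write $S=S(|\zeta|)$. On $[S-L_0-R,S-L_0]$ we have $|\zeta|N(s)=\re^{\rho(s-S)}+o(1)$. So $\Re D$ is bounded below there by a positive constant independent of small $\zeta$, and Lemma~\ref{hair}-$a)$ applies.

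$b)$ In the rest of this proof, primes denote derivatives in $\theta$. For $\Re\theta<\theta_*$ we have $|y_i|\leq y_{*,i}$ and
\begin{align*}
u'&=g+A\,h*(yu'), & K'&=\int_0^\infty\nu\cdot(yu')\,ds,\\
u''&=A\,h*(yu'^2)+A\,h*(yu''), & K''&=\int_0^\infty\nu\cdot\big(y(u''+u'^2)\big)ds.
\end{align*}
Let $\theta=\theta_*-\zeta$ with $\zeta$ small. Apply $a)$ with $\eta=\log q$, and set $T=S(|\zeta|)+L$. Lemma~\ref{growth} gives $\|v_k{\bf 1}_{[0,T]}\|_p\leq C|\zeta|^{-k}$ for $k,p\in\{1,2\}$. By \eqref{y1},
$$
\|u'\|_1+\|u'\|_2\leq C|\zeta|^{-1},\qquad
\|u''\|_1\leq C\big(\|u'\|_2^2+\|v_2{\bf 1}_{[0,T]}\|_1\big)\leq C|\zeta|^{-2}.
$$
This proves the bounds near $0$. Near any other point of $\mathcal K$, the same argument with the fixed $T$ of Lemma~\ref{hair}-$b)$ shows that $K'$ and $K''$ are bounded.

$c)$ Let $\theta=\theta_*-\delta>0$ and $S=S(\delta)$. By \eqref{law},
\begin{equation}
\label{profile}
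u_i(S+r,\theta)\longrightarrow U_i(r):=\bar u_i+\log\E\big[\exp(-\re^{\rho r}X_i)\big].
\end{equation}
We have $U\geq0$, and $a)$ shows that $U(r)\to0$ as $r\to\infty$. Therefore $\PP(X_i=0)=1/\bar y_i$.

Next, $\delta K'(\theta)=\int_\R\nu\cdot\psi_\delta(r)dr$, where $\psi_\delta(r)=\delta(yu')(S+r,\theta)$. By \eqref{law} again,
$$
\psi_{\delta,i}(r)=y_{*,i}(S+r)\,\widetilde\E\big[\delta Z_i(S+r)\re^{-\delta Z_i(S+r)}\big]
\longrightarrow\psi_i(r):=\bar y_i\,\E\big[\re^{\rho r}X_i\exp(-\re^{\rho r}X_i)\big],
$$
and
$$
\int_\R\psi_i(r)dr=\frac{\bar y_i\,\PP(X_i>0)}{\rho}=\frac{\bar y_i-1}{\rho}.
$$
It remains to exchange the limit and the integral. By \eqref{back} and $x\re^{-x}\leq1$ we have $|\psi_\delta(r)|\leq C\min(1,\re^{\rho r/2})$, which settles every half-line $(-\infty,L]$. For large $L$, part $a)$, the bounds $1\leq y\leq y_*$, and \eqref{y2} applied to $\delta u'$ yield
$$
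\limsup_{\delta\to0}\int_L^\infty|\psi_\delta(r)|dr\leq C\int_{-\infty}^L\bar h(L-r)|\psi(r)|dr.
$$
The right side tends to $0$ as $L\to\infty$, because $\psi$ is integrable.
\end{proof}

\section{Proofs of the asymptotic formulas}
\label{aC}
By Lemma~\ref{key} and Vitali's theorem, $\delta K'(\theta_*-\delta\zeta)\to\alpha/\zeta$ locally uniformly on $\{\Re\zeta>0\}$ as $\delta\downarrow0$. Integration gives $M(\theta_*-\delta\zeta)/M(\theta_*-\delta)\to\zeta^{-\alpha}$, so $\ell$ is slowly varying. Differentiation and the identity $M''=(K''+K'^2)M$ give
\begin{equation}
\label{lim}
\delta^2K''(\theta_*-\delta\zeta)\longrightarrow\frac{\alpha}{\zeta^2},\qquad
\frac{\delta^2M''(\theta_*-\delta\zeta)}{M(\theta_*-\delta)}\longrightarrow\frac{\alpha(\alpha+1)}{\zeta^{\alpha+2}}.
\end{equation}
If $\Re\zeta\geq1$ and $\delta\zeta$ lies in a set $\mathcal K$ as in Lemma~\ref{key}-$b)$, both left sides have modulus at most $C|\zeta|^{-2}$, since $|M(\theta)|\leq M(\Re\theta)$. This bound justifies the passages to the limit in the Cauchy and Fourier integrals below. We also use Laplace's formula
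\begin{equation}
\label{laplace}
\frac1{2\pi}\int_\R\re^{1+\ri\xi}(1+\ri\xi)^{-\beta}d\xi=\frac1{\Gamma(\beta)},\qquad\beta>1.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{p2}]
We extract coefficients as in singularity analysis \cite{fo}. Let $\delta=\theta_*/n$ and $\theta=\theta_*(1-1/n)\re^{-\ri\xi/n}$, $|\xi|\leq\pi n$. Cauchy's formula reads
$$
\frac{\kappa_n}{(n-2)!}=\frac1{2\pi n}\int_{-\pi n}^{\pi n}K''(\theta)\,\theta^{2-n}d\xi.
$$
The point $\zeta=(\theta_*-\theta)/\delta$ tends to $1+\ri\xi$, and it satisfies $\Re\zeta\geq1$ and $|\zeta|\geq|1+\ri\xi|/C$. Moreover $\delta\zeta$ lies in the closed disc of center $\theta_*$ and radius $\theta_*$, which meets the imaginary axis only at $0$. Finally, $(\theta/\theta_*)^{2-n}$ is bounded and tends to $\re^{1+\ri\xi}$. By \eqref{lim} and \eqref{laplace} we get $\kappa_n/(n-2)!\sim\alpha n\theta_*^{-n}$, which is \eqref{main}.
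\end{proof}

\begin{proof}[Proof of Proposition~\ref{p3}-$a)$ and $b)$]
We follow the smoothing method for local limit theorems \cite{stone}. Define
$$
\mu(dt)=t^2\re^{\theta_*t}\,\PP(V\in dt),\qquad
\mu_x(dt)=\frac{\re^{-t/x}\mu(dt)}{xM(\theta_*-1/x)}.
$$
Suppose that $g$ is not lattice. Let $\phi(t)=(2\pi)^{-1}\int\check\phi(\omega)\re^{-\ri\omega t}d\omega$ be integrable, with $\check\phi$ continuous and compactly supported. By \eqref{lim} with $\delta=1/x$ and by \eqref{laplace},
$$
\int\phi(t-x)\mu_x(dt)
=\frac1{2\pi}\int_\R\check\phi(\xi/x)\,\re^{\ri\xi}\,
\frac{M''(\theta_*-(1+\ri\xi)/x)}{x^2M(\theta_*-1/x)}\,d\xi
\longrightarrow\frac{\re^{-1}}{\Gamma(\alpha)}\int_\R\phi(t)dt.
$$
Take $\phi(t)=\re^{\ri\omega t}\phi_0(t)$, $\omega\in\R$, where $\phi_0>0$ is a sum of two Fej\'er kernels without common zeros. L\'evy's continuity theorem shows that the finite measures $\phi_0(t)\mu_x(x+dt)$ converge weakly. Hence
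$$
\frac{\mu(x+dt)}{x^{\alpha+1}\ell(x)}\longrightarrow\frac{dt}{\Gamma(\alpha)}\quad\text{vaguely}.
$$
In particular, by Potter's bounds for slowly varying functions, $\mu([x+k,x+k+1])\leq C(1+k)^{\alpha+2}x^{\alpha+1}\ell(x)$ for large $x$ and all $k\geq0$. We may thus pass to the limit in
$$
\PP(V>x)=\re^{-\theta_*x}\int_{(0,\infty)}(x+t)^{-2}\re^{-\theta_*t}\mu(x+dt),
$$
which proves $a)$.

If $g$ has span one, then $V$ is integer-valued. Fourier inversion expresses $\mu_n(\{n\})$ as the same integral over $|\xi|\leq\pi n$, with $x=n$ and $\check\phi$ replaced by $1$. There is no nonzero resonant point with imaginary part in $[-\pi,\pi]$. Hence $\mu_n(\{n\})\to\re^{-1}/\Gamma(\alpha)$, which is $b)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p3}-$c)$]
We first show that $d=(u_*-\bar u){\bf 1}_{\R_+}$ is integrable. By \eqref{volterra} and \eqref{fixed},
$$
d-A_*\,h*d=\theta_*g-\bar h\,\bar u+A_*\,h*(\re^d-1-d)\quad\text{on }\R,
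$$
and $\bar h\in L^1$ because $h$ has a finite mean. By \eqref{hyp} and Wiener's lemma, see \cite{gls}, the operator on the left has an inverse equal to the identity plus convolution with an integrable matrix function on $\R$. Hence $|d|\leq F_0+G*|d|^2$ with non-negative $F_0,G\in L^1(\R)$. Choose $\varepsilon>0$ with $\varepsilon\|G\|_1<1$. Since $d$ is bounded and tends to $0$, we get $|d|\leq F_1+\varepsilon G*|d|$ with $F_1\in L^1$. Iterating this inequality gives $d\in L^1$.

Next, consider
$$
Q(s)=\int_0^s\pi_*\cdot A(y_*v_1)(x)\int_s^\infty\re^{-\rho r}h(r-x)\,dr\,dx.
$$
By Lemma~\ref{growth}-$a)$ and dominated convergence, $\re^{\rho s}Q(s)/N(s)$ has a limit in $(0,\infty)$. By \eqref{bell} and $\widehat h(\rho)\pi_*^\top A_*=\pi_*^\top$,
$$
Q'(s)=\re^{-\rho s}\Big(\pi_*\cdot g(s)+\widehat h(\rho)\,\pi_*\cdot A\big((y_*-\bar y)v_1\big)(s)\Big)\quad\text{a.e.}
$$
Thus $Q'/Q=O(|g|+|d|)$ is integrable at infinity, and $\re^{-\rho s}N(s)$ has a limit in $(0,\infty)$. Consequently $\rho S(\delta)+\log\delta$ converges as $\delta\to0$.

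With $\theta=\theta_*-\delta$ and $S=S(\delta)$, write
$$
K(\theta)-\alpha\rho S=\int_0^S\nu\cdot(y_*-\bar y)\,ds-\int_0^S\nu\cdot(y_*-y)\,ds+\int_S^\infty\nu\cdot f(u)\,ds.
$$
The first integral converges because $d\in L^1$. In the other two, put $s=S+r$, so that the integrands converge pointwise by \eqref{profile}. The second integrand is at most $C\delta N(S+r)\leq C\re^{\rho r/2}$. The third is bounded and at most $C|u|$, and for large $L$ inequality \eqref{y2} gives
$$
\limsup_{\delta\to0}\int_{S+L}^\infty|u(s,\theta)|ds\leq C\int_0^\infty\bar h(x)|U(L-x)|dx.
$$
This tends to $0$ as $L\to\infty$, since $\bar h\in L^1$ and $U$ is bounded with $U(+\infty)=0$. All three integrals therefore have finite limits. So does $K(\theta_*-\delta)+\alpha\log\delta=\log\ell(1/\delta)$.

It remains to discuss \eqref{hyp}. Under (A) or (B), the matrix $A_*=\Delta^{-1}(\Delta A)\operatorname{diag}(\bar y)$ is similar to a symmetric matrix, so its eigenvalues are real. In both cases \eqref{freq} holds, so $\widehat h(\ri\omega)$ is zero or non-real for $\omega\neq0$. Only $\omega=0$ has to be checked, and in rank one the only nonzero eigenvalue is $a_*>1$. Under (C), failure of \eqref{hyp} would make $1+\ri\omega/b$ an eigenvalue of $A_*$. This is excluded by $a_*>1$ and the choice of $a_0$.
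\end{proof}

\begin{proof}[Proof of Corollary~\ref{c2}]
Repeating the proof of Proposition~\ref{p2} with $M''$ in place of $K''$ gives
$$
M_n:=\frac{\E[V^n]}{n!}\sim\frac{M(\theta_*-\theta_*/n)}{n\,\Gamma(\alpha)\,\theta_*^n}
\sim\frac{n^{\alpha-1}\ell(n)}{\Gamma(\alpha)\,\theta_*^{n+\alpha}}.
$$
Hence $M_{n-k}/M_n\to\theta_*^k$ for each $k$, and $M_{n-k}/M_n\leq C^k$ for $0\leq k\leq n$. The second factor in \eqref{gc} is entire. Dominated convergence in the Cauchy product then gives $c_n\kappa_2^{n/2}/M_n\to\re^{-\kappa_1\theta_*-\kappa_2\theta_*^2/2}$, as claimed.

If $c_n\mathrm{He}_n(x)$ were bounded for some $x$, we would have $|\mathrm{He}_n(x)|\leq C^n$. The function $\sum_n\mathrm{He}_n(x)z^n/n!=\re^{xz-z^2/2}$ would then be of exponential type in $z$, which it is not.
\end{proof}

\end{document}
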